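# The Label Complexity of Contextual Active Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that routes a data stream among pre-trained models must buy labels to learn which routing policy to trust. We determine how many labels it needs. Suppose the best of $N$ policies makes at most $L$ mistakes in $T$ rounds, the labels are chosen by an adaptive adversary, and the target regret is $R\gtrsim\sqrt L$. For every policy set, the optimal number of labels is, up to logarithmic factors,

$$
\frac{L^2}{R^2}+\min\Big\{\mathfrak s,\frac TR\Big\}\ \text{ for i.i.d. contexts},\qquad
\frac{L^2}{R^2}+\min\Big\{\mathfrak e,\frac TR\Big\}\ \text{ for adversarial contexts},
$$

where $\mathfrak s$ is the star number and $\mathfrak e$ is the eluder dimension. One algorithm attains both bounds and can be run without knowing $L$. We then characterize the cost of each individual context sequence through a new quantity, its *thick eluder number*. Up to logarithmic factors in labels and regret, an online learner matches a learner that is shown the unlabeled stream in advance, provided the latter must also handle its subsequences. We show that neither the subsequences nor the slack in regret can be dropped.

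## 1 Introduction

When several pre-trained classifiers are available, the best one often depends on the input. Liu, Xia, Stevens and Chen [1] formalized the resulting task as *contextual active model selection*. The learner holds a set of routing policies, selects a model for each arriving point, and decides whether to pay for that point's label. Their algorithm CAMS, like its context-free predecessor Model Picker [2], aims at regret of order $\sqrt T$. On adversarial streams it uses about $\sqrt T+L^*$ labels, where $L^*$ is the loss of the best policy.

These guarantees do not say how many labels the task requires. They ignore the pattern of disagreement among the policies, although that pattern is what makes exponential savings possible in active learning. For offline learning from i.i.d. data, the corresponding question was answered recently by Hanneke [3]. We answer it for online prediction with adversarial labels.

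Our contributions are as follows.

- **Every policy set.** We give an algorithm, AMS, and lower bounds that match it up to logarithmic factors, for both i.i.d. and adversarial contexts (Theorems 1–3). The cost of noise and the cost of searching the policy set *add*. In particular, with i.i.d. contexts, Hanneke's bound continues to hold for online prediction against an adaptive label adversary (Corollary 8).
- **Every stream.** We give a formula for the label complexity of the subsequences of any context sequence, and an online learner that attains it without seeing the future (Theorem 4). That learner is therefore near-optimal for all families of streams closed under deleting rounds, simultaneously.
- **The limits of this comparison.** No online learner can compete with a learner tailored to one exact sequence. Even against subsequences, a nearly logarithmic slack in regret is necessary (Proposition 6).

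| Method | Contexts | Labels | Queries for regret $R$, up to logarithms |
|---|---|---|---|
| Random queries [4] | adversarial | adversarial | $TL/R^2+T/R$ |
| Model Picker, CAMS [2, 1] | adversarial | adversarial | $L+\sqrt T$, for $R\approx\sqrt T$ |
| Hanneke [3], offline | i.i.d. | i.i.d. | $L^2/R^2+\min\{\mathfrak s,T/R\}$ |
| **AMS** | i.i.d. | adversarial | $L^2/R^2+\min\{\mathfrak s,T/R\}$, tight |
| **AMS** | adversarial | adversarial | $L^2/R^2+\min\{\mathfrak e,T/R\}$, tight |

*Table 1. For [3], the best error rate is $L/T$ and the excess error is $R/T$. For CAMS, a data-dependent factor is treated as a constant.*

For example, suppose $L^*\le\sqrt T$, the contexts are i.i.d., and the policies predict by thresholding a score. Then regret $\tilde O(\sqrt T)$ needs only polylogarithmically many labels, wherever the adversary places the errors.

## 2 Related Work

**Label-efficient prediction and active model selection.** Cesa-Bianchi, Lugosi and Stoltz [4] analyze queries made at a fixed rate. The algorithms of [1, 2] and of Castro, Hellström and van Erven [5] query more often when the weighted experts disagree. Their label bounds contain a term of order $\sqrt T$ for every policy set.

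**Agnostic active learning.** The noise term in Table 1 originates in lower bounds of Kääriäinen [6] and Beygelzimer et al. [7]. Hanneke and Yang [8] introduced the star number. Hanneke [3] removed the disagreement coefficient from the leading term by isolating a small region of high variance. Our division into learning rounds and audits is inspired by that idea. Here the division must be made irrevocably, on a stream whose past labels say nothing about its future ones. Price and Zhou [9] compete with the best algorithm for a given class and marginal in the offline setting.

**Online selective sampling.** Hanneke and Yang [10] study the trade-off between mistakes and queries on realizable i.i.d. streams. Huang et al. [11] treat Tsybakov noise. Dekel et al. [12] and Sekhari et al. [13] allow adversarial contexts but assume a well-specified label model. The bounds of [13] use the eluder dimension [14], whose combinatorial version is studied in [15, 16]. We assume no label model.

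**Techniques.** We use the Prod update [17] with estimates centered at a guessed label, in the spirit of [18]. Choosing query probabilities to control the variance of each hypothesis appears in [19]. The doubling weights in our filter come from online set cover [20].

## 3 Problem Statement

**Notations.** There are classifiers $f_1,\dots,f_k:\mathcal X\to\mathcal Y$, where $\mathcal Y$ is any label set, and $N\ge2$ policies $\pi_i:\mathcal X\to[k]$. We identify policy $i$ with its prediction $h_i(x)=f_{\pi_i(x)}(x)$ and assume the $h_i$ are not all equal. Randomized policies are covered by treating their random draws as part of the context. For $T\ge2$ and $\delta\in(0,1)$, put

$$\lambda=\ln(5N/\delta),\qquad \nu=\lceil\log_2N\rceil .$$

The notations $\tilde O$ and polylog hide powers of $\log(NT/\delta)$.

**The protocol.** In round $t$ an adversary, knowing the past, chooses $(x_t,y_t)$. The learner sees $x_t$, selects a model and outputs its prediction $\hat y_t$. It then decides whether to query $y_t$. In the *stochastic setting* the contexts are i.i.d. from an unknown distribution, and the labels remain adversarial.

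**Performance metric.** Let $L^*=\min_i\sum_t\mathbb I\{h_i(x_t)\ne y_t\}$. The regret is $\sum_t\mathbb I\{\hat y_t\ne y_t\}-L^*$. A learner *attains regret $R$ with $Q$ labels* if both bounds hold together with probability at least $0.9$.

For a context sequence $\mathbf x$, let $\mathrm{OPT}(\mathbf x,L,R)$ be the least $Q$ with which some learner attains regret $R$ on every fixed labeling of $\mathbf x$ that has $L^*\le L$. This learner knows $\mathbf x$ in advance and may predict any label. Let $\mathrm{OPT}^{\downarrow}(\mathbf x,L,R)$ be the maximum of $\mathrm{OPT}(\mathbf x',L,R)$ over subsequences $\mathbf x'$ of $\mathbf x$. Throughout, $L$ is an integer.

**Complexity measures.** Consider policies $h^0,\dots,h^m$ and contexts $x^1,\dots,x^m$ with $h^a(x^a)\ne h^0(x^a)$ for all $a\ge1$.

- The *eluder dimension* $\mathfrak e$ is the largest $m$ for which we can also have $h^a(x^b)=h^0(x^b)$ for all $b<a$.
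- The *star number* $\mathfrak s$ is defined in the same way with "all $b\ne a$".

Thus $1\le\mathfrak s\le\mathfrak e\le N-1$. For thresholds, $\mathfrak s\le2$ and $\mathfrak e=N-1$. The next quantity depends on the stream.

**Definition.** An *$r$-thick system of size $m$* in $\mathbf x$ consists of policies $h^0,\dots,h^m$ and disjoint sets of rounds $S_1,\dots,S_m$, each of size at least $r>0$, with the following property. For every $a\ge1$ and every $t\in S_1\cup\dots\cup S_m$ with $t\le\max S_a$,

$$h^a(x_t)\ne h^0(x_t)\iff t\in S_a .$$

The *thick eluder number* $E_{\mathbf x}(r)$ is the largest such $m$.

In words, each $h^a$ can gain $r$ on $h^0$ before any selected round outside $S_a$ tells them apart. The number $E_{\mathbf x}(r)$ cannot increase when $r$ grows or rounds are deleted. It is at most $\min\{\mathfrak e,T/r\}$, because the last rounds of the sets form an eluder sequence.

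## 4 Audited Model Selection

In each round the algorithm forms a *reference label* $z_t$. Policy $i$ *dissents* if $h_i(x_t)\ne z_t$, and the round is a *miss* if $y_t\ne z_t$. Write

$$B_t=\{i:h_i(x_t)\ne z_t\},\quad b_{t,i}=\mathbb I\{i\in B_t\},\quad \phi_t=\mathbb I\{y_t\ne z_t\},\quad g_{t,i}=\phi_t-\mathbb I\{h_i(x_t)\ne y_t\}.$$

So $g_{t,i}$ is the gain of policy $i$ over the reference.

> **Algorithm 1.** Input: positive integers $M,\Delta,R$ and a reference rule.
>
> Set $\eta=\lambda/R$, $\beta=\lambda/M$, $\gamma=\lambda/\Delta$ and $\theta=R/(11M)$. Initialize $w_i=1$ and $F_i=G_i=Z=0$. For $j=0,\dots,\lceil\log_2T\rceil$, start Filter$(r_j,\ell_j)$ with $r_j=\lfloor2^jR/\nu\rfloor$ and $\ell_j=108\cdot2^jR$.
>
> In round $t$:
>
> 1. Compute $z_t$. The *plurality rule* takes a label of largest total $w$-weight. The *anchor rule* takes $h_1(x_t)$.
> 2. Let $u_i=2^{F_i}e^{-\gamma G_i}$ and $s_t=\sum_{i\in B_t}u_i\big/\sum_iu_i$.
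> 3. If $s_t>\theta$, this is a **learning round**. Draw $I_t$ with probabilities proportional to $w$, follow policy $I_t$, and set $q_t=\eta s_t/\theta$.
> 4. Otherwise this is an **audit**. Select a model that predicts $z_t$ and feed $B_t$ to all filters. Set $q_t=\max\{2^{-j}\eta:\text{filter }j\text{ marks the round}\}$, or $q_t=0$ if none does.
> 5. Independently draw $U_t\sim\mathrm{Ber}(q_t)$, and query $y_t$ if $U_t=1$.
> 6. In a learning round, add $b_{t,i}$ to $G_i$ and multiply $w_i$ by $1+\eta\hat g_{t,i}$, where $\hat g_{t,i}=-b_{t,i}+U_t(g_{t,i}+b_{t,i})/q_t$.
> 7. If a miss was observed, add $b_{t,i}\min\{1,\eta/q_t\}^2$ to $F_i$ and $\min\{1,\beta/q_t\}$ to $Z$.
> 8. Halt if $Z>10\lambda$ or $\min_iG_i\ge M$.

> **Filter$(r,\ell)$.** Keep counters $C_i$, initially $0$, and pressures $\omega_i=2^{\lfloor C_i/r\rfloor}/N$. A policy is *live* if it belongs to fewer than $\ell$ of the sets fed earlier. Given $B_t$, let $A_t$ be its live members. If $\sum_{i\in A_t}\omega_i\ge1$, *mark* the round. Otherwise add $1$ to $C_i$ for each $i\in A_t$.

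AMS$(L,R)$ denotes Algorithm 1 with the plurality rule, $M=200L$ and $\Delta=100M$. We assume that $L$ and $R$ are positive integers with

$$500\sqrt{\lambda L}\le R\le L.\tag{1}$$

The lower limit is the order of the worst-case regret when every label is observed. We have not optimized constants.

**Contextual model selection.** The weights $w$ compare policies accurately, which is expensive. They are therefore updated only in learning rounds, and there are only $O(L^2/R)$ of these.

**Active queries.** In an audit the learner follows the reference. A policy can beat the reference only if misses make up at least half of its dissents. After $D$ dissents, a sampling rate of about $\lambda/D$ suffices to check this, and filter $j$ supplies that rate for $D\approx2^jR$. A filter ignores a dissent until enough pressure has accumulated. We show that it marks many rounds only if the stream contains a large thick system.

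**Model updates.** The weights $u$ measure suspicion. They rise for policies that dissent on an observed miss, so later dissents of those policies become learning rounds. They fall with each dissent in a learning round, so this cannot go on for long.

*Remark.* After the policies are evaluated, a round takes $O(N\log(NT))$ time.

## 5 Theoretical Analysis

The regret guarantee is the same in both settings.

**Theorem 1 (Regret).** *With probability at least $1-\delta$, the regret of AMS$(L,R)$ is at most $138R$ after every round it plays, and it does not halt before every policy has made more than $L$ mistakes.*

The key step bounds the total suspicion. One inequality then limits the number of learning rounds, the variance of the estimates, and the misses hidden in the audits. The proof is in Appendix A.

In the converses below, $L\le T$ and $R\ge\max\{1,2\sqrt L\}$ are integers, and $c>0$ is an absolute constant.

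### 5.1 Stochastic setting

**Theorem 2 (Query Complexity).** *For i.i.d. contexts, with probability at least $1-2\delta$, the number of queries of AMS$(L,R)$ is*

$$O\Big(\lambda\frac{L^2}{R^2}\log T+\lambda\min\Big\{\mathfrak s\log^2T,\ \frac TR\Big\}\Big).$$

*Conversely, fix any policy set. If a learner attains regret $R$ with $Q$ labels for every context distribution and every label adversary with $L^*\le L$, then $Q+1\ge c\,(L^2/R^2+\min\{\mathfrak s,T/R\})$.*

The audits are not an i.i.d. sample, since the adversary influences which rounds are removed for learning. Appendix B shows that the removed rounds cost only an additive term.

### 5.2 Adversarial setting

**Theorem 3 (Query Complexity).** *Let $\mathbf x$ be the realized context sequence. With probability at least $1-\delta$, the number of queries of AMS$(L,R)$ is*

$$O\Big(\lambda\frac{L^2}{R^2}+\lambda\min\Big\{\nu\big(1+E_{\mathbf x}(\tfrac{R}{3\nu})\big)\log T,\ \ \mathfrak e\log T,\ \ \frac TR\Big\}\Big).$$

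*Conversely, fix any policy set. If a learner attains regret $R$ with $Q$ labels on every stream with $L^*\le L$, then $Q+1\ge c\,(L^2/R^2+\min\{\mathfrak e,T/R\})$.*

We now turn from the worst stream to individual streams. Define

$$\Psi_{\mathbf x}(L,\rho)=E_{\mathbf x}(\rho)+\max_{\rho\le r\le L}\frac{r\,\min\{L,\ rE_{\mathbf x}(r)\}}{\rho^2},$$

where an empty maximum is $0$. If $L\ge\rho$ and some two policies disagree on at least $L$ rounds, this is simply $E_{\mathbf x}(\rho)+L^2/\rho^2$.

**Theorem 4 (Every stream).**

*(a) Let $L\le T$, and suppose the pair $(\max\{L,R\},R)$ satisfies (1). There is an online learner for which the following holds with probability $1-O(\delta\log^2T)$. If $L^*\le L$, its regret is $O(R\log^2T)$ and its number of queries is*

$$O(\lambda\nu\log^3T)\cdot\big(1+\Psi_{\mathbf x}(L,\tfrac R{3\nu})\big).$$

*(b) For every $\mathbf x$, every $L\ge0$ and every positive $\rho\ge32\sqrt L$,*

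$$\mathrm{OPT}^{\downarrow}(\mathbf x,L,\rho/16)\ \ge\ \Psi_{\mathbf x}(L,\rho)/4 .$$

Rescaling $R$ and $\delta$ in (a), and then applying (b), gives the following.

**Corollary 5.** *There is a factor $\kappa=\mathrm{polylog}(NT/\delta)$ with this property. For all $L\le T$ and $R\ge\kappa\sqrt{L+1}$, one online learner has, with probability at least $1-\delta$ on every stream with $L^*\le L$, regret at most $R$ and at most*

$$\kappa\,\big(1+\mathrm{OPT}^{\downarrow}(\mathbf x,L,R/\kappa)\big)$$

*queries.*

Both relaxations in this comparison are needed, even without noise.

**Proposition 6.** *Let $n\ge10$, $m\ge1$ and $r\ge1$ be integers.*

*(a) There are $n^2$ policies and a family of streams with $L^*=0$ and $\mathrm{OPT}(\mathbf x,0,1)\le1$, such that attaining regret below $r/2$ on the whole family requires $n/3$ labels.*

*(b) There are $n^m$ policies and a family of streams of length $mnr$ with $L^*=0$ and $\mathrm{OPT}^\downarrow(\mathbf x,0,r+1)\le m$, such that attaining regret below $mr/4$ on the whole family requires $n/3$ labels.*

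Take $n$ to be a large fixed power of $m$ in (b). Then any polylogarithmic ratio in labels requires a slack of $\Omega(\log N/\log\log N)$ in regret. The proofs for this subsection are in Appendix C.

### 5.3 Unknown loss and infinite policy sets

**Theorem 7.** *Let $R$ be an integer with $500^2\lambda\le R\le T$. There is a learner that needs no bound on $L^*$ and, with probability $1-O(\delta\log T)$, has regret $O\big(R\log(2+L^*/R)+\sqrt{\lambda L^*}\big)$ and makes*

$$O(\lambda\log^3T)\cdot\Big(\frac{(L^*)^2}{R^2}+\min\Big\{\nu\big(1+E_{\mathbf x}(\tfrac R{3\nu})\big),\ \mathfrak e,\ \frac TR\Big\}\Big)$$

*queries. For i.i.d. contexts, $\mathfrak e$ can be replaced by $\mathfrak s$.*

At regret $\tilde O(\sqrt T)$, this replaces the bound $\tilde O(L^*+\sqrt T)$ of [1, 2] by $\tilde O\big((L^*)^2/T+\min\{\mathfrak e,\sqrt T\}\big)$.

**Corollary 8.** *Let the contexts be i.i.d., and let the policies form a binary class of VC dimension $d$, possibly infinite. For a large enough absolute constant $C$ and $C(d\log T+\log(1/\delta))\le R\le T$, there is a learner that, with probability at least $1-\delta$, has regret $\tilde O(R+\sqrt{dL^*})$ and makes $\tilde O\big(d(L^*/R)^2+d\min\{\mathfrak s,T/R\}\big)$ queries. Here $\tilde O$ hides only powers of $\log(T/\delta)$.*

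Both proofs are in Appendix D.

## 6 Conclusion

The label cost of online model selection is the sum of a noise term and a search term. The search term is governed by the star number for i.i.d. contexts, by the eluder dimension for adversarial contexts, and by the thick eluder number for the subsequences of a given stream.

Our bounds are tight up to powers of $\log N$ and $\log T$, and we have not determined the exact powers. The results are theoretical, and the constants would need tuning in practice. Two natural next steps are losses other than the 0–1 loss and replacing the enumeration of policies by an optimization oracle. The latter has recently been achieved for i.i.d. contexts when feedback is free [21, 22].

---

## Appendix A. Proofs Common to Both Settings

Let $\mathbb E_t$ denote expectation given the past and $(x_t,y_t)$. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$.

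For adapted $X_t\in[-1,1]$, we have $\mathbb E_te^{X_t}\le\exp(\mathbb E_tX_t+\mathbb E_tX_t^2)$. So with probability at least $1-e^{-\lambda}$, all partial sums satisfy

$$\sum X_t\le\sum(\mathbb E_tX_t+\mathbb E_tX_t^2)+\lambda.\tag{2}$$

If $X_t\in[0,1]$, apply (2) to $X_t$ and to $-X_t/2$. Each of the following then holds with that probability:

$$\sum X_t\le2\sum\mathbb E_tX_t+\lambda,\qquad \sum\mathbb E_tX_t\le2\sum X_t+4\lambda.\tag{3}$$

### A.1 The filter

**Lemma 9.** *Feed Filter$(r,\ell)$ the dissent sets of any subsequence of $\mathbf x$, with arbitrary reference labels.*

*(a) Among the first $\ell$ dissents of any policy, at most $\nu r$ are unmarked.*

*(b) At most $17\nu\ell\,(1+E_{\mathbf x}(r/2))$ rounds are marked.*

*(c) At most $\ell(1+\mathfrak e)$ rounds are marked.*

*Proof.* (a) Once $C_i=\nu r$, we have $\omega_i\ge1$, so every further live dissent of $i$ is marked. Thus $C_i\le\nu r$ and $\omega_i<2$ at all times.

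(b) In this part $\omega_i$ denotes the final pressure. Every marked round has $\sum_{i\in A_t}\omega_i\ge1$, and each policy lies in at most $\ell$ sets $A_t$. So at most $\ell\sum_i\omega_i$ rounds are marked.

Let $I$ be the set of policies whose final counter is at least $r$, and put $\Omega=\sum_{i\in I}\omega_i$. The other policies have total pressure at most $1$. It therefore suffices to prove $\Omega\le16\nu(1+E_{\mathbf x}(r/2))$.

For $i\in I$, let $P_i$ be the $r$ unmarked rounds whose increments of $C_i$ led to its last doubling. At the start of each of these rounds its pressure was $\omega_i/2$. Hence every unmarked round $t$ satisfies $\sum_{i:\,t\in P_i}\omega_i<2$.

For unmarked $t$, put $\sigma_t=\sum_{i\in A_t\cap I}\omega_i$. By (a), $\sum_t\sigma_t\le\nu r\Omega$. Therefore

$$\sum_{i\in I}\omega_i\sum_{t\in P_i}\sigma_t\le2\nu r\Omega.\tag{4}$$

Select each $i\in I$ independently with probability $\omega_i/(8\nu)$. For a selected $i$, call $t\in P_i$ *spoiled* if $A_t$ contains another selected policy. By (4), the expected number of spoiled pairs $(i,t)$ is at most $r\Omega/(32\nu)$.

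Call a selected policy *good* if at most $r/2$ of its rounds are spoiled. The expected number of good policies is at least

$$\frac{\Omega}{8\nu}-\frac2r\cdot\frac{r\Omega}{32\nu}=\frac{\Omega}{16\nu}.$$

Fix a selection with at least this many. For good $i$, let $S_i$ be the unspoiled part of $P_i$. These sets are disjoint and have size at least $r/2$.

Suppose $i\ne i'$ are good, $t\in S_i$ and $t\le\max S_{i'}$. Then $i'$ is live at $t$ and is not in $A_t$, so $h_{i'}(x_t)=z_t\ne h_i(x_t)$. Take as $h^0$ the good policy whose set ends last, and discard its set. The remaining good policies form an $r/2$-thick system. Hence $1+E_{\mathbf x}(r/2)\ge\Omega/(16\nu)$.

(c) This is the counting argument of [14]. Let $h^0$ be a policy that is live at the last marked round. It dissents in at most $\ell$ marked rounds.

In each other marked round $t$, choose a live dissenter. It differs from $h^0$ at $t$, and at fewer than $\ell$ earlier rounds of this kind. Color these rounds in order with $\ell$ colors, giving $t$ a color used by none of those earlier rounds. Each color class is an eluder sequence, so it has at most $\mathfrak e$ rounds. ∎

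### A.2 Analysis of Algorithm 1

In this subsection assume

$$R\le\min\{M,\Delta\},\qquad 11\lambda\max\{M,\Delta\}\le R^2,\tag{5}$$

and assume that either the anchor rule is used or $M\le\Delta$. AMS satisfies these conditions by (1).

They imply $\beta,\gamma\le\eta\le1/11$ and $q_t\le\eta/\theta\le1$. Since $\nu\le1.45\lambda$, they also give $R/\nu\ge7$, so $r_j/2\ge2^jR/(3\nu)$.

Fix the end of any round of the run. Let $\mathcal L$ and $\mathcal A$ be the learning rounds and audits so far. Note that $q_t>\eta$ on $\mathcal L$ and $q_t\le\eta$ on $\mathcal A$.

Call policy $i$ *near* if $G_i\le\Delta$. The halting rule ensures $Z\le11\lambda$ and $\min_iG_i\le M$, and the anchor rule gives $G_1=0$. So a near policy always exists.

Let $\bar w_t$ be the normalized weights at the start of round $t$. Define

$$\bar g_t=\sum_i\bar w_{t,i}g_{t,i},\qquad v_t=\sum_{i\in B_t}\bar w_{t,i},\qquad\Phi=\sum_{\mathcal L}\phi_t,\qquad H_i=\sum_{\mathcal L}\frac{\eta^2b_{t,i}\phi_t}{q_t}+\sum_{\mathcal A}q_tb_{t,i}\phi_t .$$

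We will often use $0\le g_{t,i}+b_{t,i}\le2b_{t,i}\phi_t$.

**Lemma 10.** *With probability at least $1-\delta$, the following hold after every round.*

*(a) $|\mathcal L|\le66M\Delta/R$ and $\Phi\le26M$. The number of queries is at most $\lambda+132\lambda M\Delta/R^2+2\sum_{\mathcal A}q_t$.*

*(b) Every $i$ satisfies $\sum_{\mathcal L}(g_{t,i}-\bar g_t)\le83R+25RG_i/\Delta$. Every near $i$ satisfies $\sum_{\mathcal L}(g_{t,i}-g_{t,I_t})\le124R$.*

*(c) $\sum_{\mathcal A}g_{t,i}$ is at most $14R$ for near $i$, and at most $27M$ for every $i$.*

*(d) If $i$ is near and at most $M$ misses lie outside the audits in which $i$ dissents, then $Z\le8\lambda$.*

*Proof.* **Step 1: concentration.** Each statement below holds at all times with probability at least $1-e^{-\lambda}$, for a fixed $i$ where one appears.

- (E1) $\ln\sum_iw_i\le\ln N+\lambda+\eta\sum_{\mathcal L}\bar g_t$.
- (E2) $\ln w_i\ge\eta\sum_{\mathcal L}g_{t,i}-2\eta^2G_i-8H_i-\lambda$.
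- (E3) $\sum_{\mathcal L}(\bar g_t-g_{t,I_t})\le R+\eta\sum_{\mathcal L}v_t$.
- (E4) $H_i\le2F_i+4\lambda$.
- (E5) $\sum_t\phi_t\min\{q_t,\beta\}\le2Z+4\lambda\le26\lambda$.
- (E6) The rounds other than audits in which $i$ dissents contribute to $Z$ at most $\lambda$ plus $2\beta$ times their number of misses.
- (E7) $\sum_tU_t\le2\sum_tq_t+\lambda$.

For (E1), a learning round multiplies the total weight by a positive factor of conditional mean $1+\eta\bar g_t\le e^{\eta\bar g_t}$. Apply Ville's inequality.

For (E2), use $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, together with $\mathbb E_t\hat g_{t,i}^2\le b_{t,i}+4b_{t,i}\phi_t/q_t$. These give

$$\mathbb E_t\frac1{1+\eta\hat g_{t,i}}\le\exp\Big(-\eta g_{t,i}+2\eta^2b_{t,i}+\frac{8\eta^2b_{t,i}\phi_t}{q_t}\Big).$$

Apply Ville's inequality to $1/w_i$ divided by the product of these bounds.

Statement (E3) is (2) for $X_t=-\eta g_{t,I_t}$. Statements (E4)–(E7) are instances of (3); note that $H_i$ is the sum of the conditional means of the increments of $F_i$.

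There are $3N+4\le5N$ statements in all, so they hold together with probability at least $1-\delta$. Assume that they do.

**Step 2: total suspicion.** Put $\xi_t=\min\{1,\eta/q_t\}^2$ if round $t$ is an observed miss, and $\xi_t=0$ otherwise. Since $2^\xi\le1+\xi$ on $[0,1]$ and $e^{-\gamma}\le1-\gamma/2$, round $t$ multiplies $\sum_iu_i$ by at most

$$1+s_t\xi_t-\tfrac\gamma2s_t\,\mathbb I\{t\in\mathcal L\}.$$

In an audit $s_t\le\theta$, and in a learning round $s_t=\theta q_t/\eta$. So at every observed miss,

$$s_t\xi_t\le\theta\min\{1,\eta/q_t\}\le\frac{\theta\eta}\beta\min\{1,\beta/q_t\}=\frac1{11}\min\{1,\beta/q_t\}.$$

Thus $\sum_ts_t\xi_t\le Z/11\le\lambda$. Comparing $u_i$ with the total suspicion gives, for every $i$,

$$F_i\ln2+\frac\gamma2\sum_{\mathcal L}s_t\le2\lambda+\gamma G_i.\tag{6}$$

Together with (E4), this yields

$$F_i\le\lambda(3+1.5\,G_i/\Delta),\qquad H_i\le\lambda(10+3G_i/\Delta).\tag{7}$$

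**Step 3: part (a).** Applying (6) to a near policy gives $\sum_{\mathcal L}s_t\le6\Delta$. Hence $|\mathcal L|\le6\Delta/\theta=66M\Delta/R$ and $\sum_{\mathcal L}q_t\le66\lambda M\Delta/R^2$. Now use (E7). The bound on $\Phi$ follows from (E5), because $q_t\ge\beta$ on $\mathcal L$.

**Step 4: part (b).** By (E1) and (E2),

$$\sum_{\mathcal L}(g_{t,i}-\bar g_t)\le3R+2\eta G_i+8H_i/\eta .$$

The first claim follows from (7) and $2\eta\le R/\Delta$.

For near $i$, this bound is at most $108R$, and $\sum_{\mathcal L}g_{t,i}\ge-\Delta$. Since $v_t\le2\phi_t-\bar g_t$, condition (5) gives

$$\eta\sum_{\mathcal L}v_t\le\eta(52M+\Delta+108R)\le15R .$$

Adding (E3) proves the second claim.

**Step 5: part (c).** Let $D$ be the number of audits in which $i$ dissents, and let $Y$ be the number of misses among them. Then

$$\sum_{\mathcal A}g_{t,i}\le2Y-D\le Y .$$

Let $j$ be the least index with $D\le\ell_j$. If $j\ge1$, then $D>54\cdot2^jR$. By Lemma 9(a), all but at most $2^jR$ of these $D$ audits have $q_t\ge\lambda/(2^jR)$.

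If $i$ is near, then $H_i\le13\lambda$, so $Y\le14\cdot2^jR$. The gain is at most $14R$ if $j=0$, and is negative if $j\ge1$.

For arbitrary $i$, (E5) gives $Y\le27\max\{2^jR,M\}$. If $2^jR\le M$, the gain is at most $27M$. Otherwise $j\ge1$ and $2Y<D$.

**Step 6: part (d).** An observed miss in an audit where $i$ dissents adds $1$ to $F_i$ and at most $1$ to $Z$. By (7), such rounds contribute at most $4.5\lambda$ to $Z$. By (E6), the other rounds contribute at most $3\lambda$. ∎

### A.3 Proof of Theorem 1

Assume the event of Lemma 10. The regret against policy $i$ equals

$$\sum_{\mathcal L}(g_{t,i}-g_{t,I_t})+\sum_{\mathcal A}g_{t,i}.$$

For near $i$ this is at most $138R$.

Now let $G_i>\Delta$, and choose $i_0$ with $G_{i_0}\le M$. We have $\sum_{\mathcal L}g_{t,i}\le2\Phi-G_i\le52M-\Delta$ and $\sum_{\mathcal L}g_{t,i_0}\ge-M$. Apply part (b) to $i_0$ and part (c) to $i$. The regret against $i$ is at most

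$$124R+(53M-\Delta)+27M\le124R .$$

Finally, suppose some policy $i$ has made at most $L$ mistakes so far. On a miss the true label has at most half of the $w$-weight, because $z_t$ is a plurality label. So the weighted loss $\phi_t-\bar g_t$ is at least $\phi_t/2$. Part (b), with $R\le L$ and $\Delta=20000L$, gives

$$\Phi/2\le L+83R+25RG_i/\Delta\le84L+G_i/800 .$$

Whenever $i$ dissents, either $i$ or the reference errs, so $G_i\le\Phi+L$. It follows that $G_i\le\Phi+L\le170L<M$.

A miss in an audit where $i$ does not dissent is a mistake of $i$. So at most $\Phi+L<M$ misses lie outside the audits in which $i$ dissents, and part (d) gives $Z\le8\lambda$. Neither halting condition holds. ∎

### A.4 Two lower bounds

We may assume that a learner with $Q$ labels never makes more than $Q$ queries, by suppressing any further ones. Also, a lower bound for a short stream holds for every extension of its context sequence. To see this, label the extra rounds by a best policy of the prefix. This preserves $L^*$ and cannot reduce the regret.

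**Lemma 11.** *Suppose $\mathbf x$ consists exactly of the rounds of a thick system of size $m\ge1$, with $|S_a|=r$ for all $a$.*

*(a) If $r>2R$, then $\mathrm{OPT}(\mathbf x,0,R)\ge0.8m$.*

*(b) If $mr\le L$ and $2\sqrt L\le R\le r/16$, then $\mathrm{OPT}(\mathbf x,L,R)\ge mr^2/(288R^2)$.*

*Proof.* Put $\tau_a=\max S_a$, and let $\tau_0$ be the last round.

(a) Run the learner with the same coins on the labelings $h^0$ and $h^a$. With probability at least $0.8$, both runs make at most $R$ mistakes. Since $r>2R$, their predictions then differ somewhere in $S_a$.

Up to $\tau_a$ the two labelings differ only on $S_a$. So the run on $h^0$ must have queried a round of $S_a$. Summing over $a$ gives $Q\ge0.8m$.

(b) Let $\epsilon=4R/r\le1/4$. Under $P_0$ the labels are independent. For $t\in S_b$, the label is $h^b(x_t)$ with probability $1/2-\epsilon$ and $h^0(x_t)$ otherwise. For $a\ge1$, obtain $P_a$ by exchanging these two probabilities on $S_a$ and labeling every round after $\tau_a$ by $h^a$. Every labeling has $L^*\le mr\le L$.

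For $a\ge0$, let $N_a$ count the rounds $t\le\tau_a$ with $\hat y_t\ne h^a(x_t)$. Under $P_a$, policy $h^a$ is correct with probability $1/2+\epsilon$ in each round up to $\tau_a$, and is always correct afterwards. So the regret is at least $2\epsilon N_a$ plus a martingale of variance at most $L$.

By Chebyshev's inequality, that martingale is at least $-4\sqrt L$ with probability at least $15/16$. In that case, $N_a\ge r/2$ forces regret at least $4R-4\sqrt L\ge2R$. Hence

$$P_a(N_a<r/2)\ge0.9-1/16\qquad(a=0,\dots,m).$$

For $a\ge1$ we have $N_0+N_a\ge r$, so the events $\{N_0<r/2\}$ and $\{N_a<r/2\}$ are disjoint. The learner's transcripts up to $\tau_a$ under $P_0$ and $P_a$ are therefore at total variation distance at least $0.675$. By Pinsker's inequality, their divergence is at least $0.9$.

By the chain rule, this divergence is at most $16\epsilon^2$ times the expected number of queries in $S_a$ under $P_0$. Summing over $a$ gives $Q\ge m/(18\epsilon^2)=mr^2/(288R^2)$. ∎

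## Appendix B. Proofs for the Stochastic Setting

Let $m_j$ be the number of rounds marked by filter $j$. In both settings,

$$\sum_{\mathcal A}q_t\le\min\Big\{\frac{\lambda T}R,\ \sum_j2^{-j}\eta\,m_j\Big\},\qquad 2^{-j}\eta\,\ell_j=108\lambda.\tag{8}$$

### Proof of Theorem 2

**Upper bound.** For a nonempty set $V$ of policies, let $\mathrm{DIS}(V)$ be the set of contexts on which its members do not all agree. Fix $h^0\in V$. The sets $\{h\ne h^0\}$ with $h\in V$ cover $\mathrm{DIS}(V)$.

In a minimal subcover, each set contains a point that lies in no other, and these points form a star (compare [8]). Hence $\mathrm{DIS}(V)=\mathrm{DIS}(V')$ for some $V'\subseteq V$ with $|V'|\le\mathfrak s+1$. In particular, there are at most $N^{\mathfrak s+1}$ such regions.

Let $P$ be the context distribution and $\lambda'=\ln(2T^2N^{\mathfrak s+1}/\delta)$. Let $n(I,W)$ count the rounds of an interval $I$ whose context lies in a region $W$. By (3) and a union bound, with probability at least $1-\delta$, all intervals and regions satisfy

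$$n(I,W)\le2|I|P(W)+\lambda',\qquad |I|P(W)\le2n(I,W)+4\lambda'.\tag{9}$$

Fix filter $j$, and let $V_t$ be its set of live policies after round $t$. These sets decrease with $t$. At most $\ell_j$ marked rounds have all live policies dissenting, since a policy live at the last such round dissents in all of them. Every other marked round in $(t,2t]$ has its context in $W=\mathrm{DIS}(V_t)$.

Write $W=\mathrm{DIS}(V')$ with $V'\subseteq V_t$ and $|V'|\le\mathfrak s+1$. In every audit with context in $W$, some member of $V'$ dissents. Therefore

$$n([1,t],W)\le|\mathcal L|+(\mathfrak s+1)\ell_j .$$

By (9), the number of rounds in $(t,2t]$ with context in $W$ is at most four times this, plus $9\lambda'$. Summing over $t=1,2,4,\dots$ gives

$$m_j=O\big((|\mathcal L|+\mathfrak s\ell_j+\lambda')\log T\big).$$

Insert this into (8). Use $\eta|\mathcal L|=O(\lambda L^2/R^2)$ and $\eta\lambda'=O(\lambda\mathfrak s+\log T)$, and apply Lemma 10(a).

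**Lower bound.** If $L\ge16R$, put all the mass on one context where two policies differ. The first $L$ rounds form an $L$-thick system of size one, so Lemma 11(b) gives $Q\ge L^2/(288R^2)$.

Next let $m=\min\{\mathfrak s,\lfloor T/(16R)\rfloor\}$, and suppose $m\ge1$. Take the uniform distribution on a star $x^1,\dots,x^m$. By Chebyshev's inequality, $x^a$ appears more than $2R$ times with probability at least $0.9$.

Couple the runs on the labelings $h^0$ and $h^a$, using the same contexts and coins. As in Lemma 11(a), the run on $h^0$ queries $x^a$ with probability at least $0.7$. So $Q\ge0.7m$.

In the excluded cases, the corresponding term of the claimed bound is at most a constant. ∎

## Appendix C. Proofs for the Adversarial Setting

### C.1 Proof of Theorem 3

For the upper bound, insert Lemma 9(b) and 9(c) into (8), recall that $r_j/2\ge R/(3\nu)$, and apply Lemma 10(a).

The noise term of the lower bound was proved in Appendix B. For the other term, take an eluder sequence of length $m=\min\{\mathfrak e,\lfloor T/(3R)\rfloor\}$ and show each context $3R$ times, in order. This is a thick system, and Lemma 11(a) gives $Q\ge0.8m$. ∎

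### C.2 Proof of Theorem 4(a)

If $L\le R$, use AMS$(R,R)$ and apply Theorems 1 and 3. So assume $L>R$. Put $\rho=R/(3\nu)$ and $\Psi=\Psi_{\mathbf x}(L,\rho)$.

**The second phase.** Switch permanently to AMS$(L,R)$ at the first round in which some policy has disagreed with $h_1$ more than $L$ times. If this happens, then $E_{\mathbf x}(L)\ge1$, so $L^2/R^2\le\Psi$. Theorems 1 and 3 give the required bounds for this phase.

**The first phase.** Before the switch, use the reference $z_t=h_1(x_t)$. It makes at most $2L$ mistakes in this phase, since it is within $L$ of a best policy.

Let $J$ be the least integer with $2^JR\ge L$. Pass each round through levels $j=J,J-1,\dots,1$. Level $j$ runs its own Filter$(r_{j-1},2^jR)$. It keeps the rounds it marks, which form a set $X_j$, and passes the others down.

By Lemma 9(a) and induction, each policy dissents at most $2^jR$ times in the input of level $j$. It dissents at most $R$ times in the rounds that pass all levels. On those rounds, follow $h_1$ and make no query.

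Cut $X_j$ into consecutive blocks of nominal lengths $M=2^jR,2^{j+1}R,\dots,2^{J+1}R$. The last block takes all remaining rounds. On each block run a fresh copy of Algorithm 1 with the anchor rule and parameters $M$, $\Delta=2^jR$ and $R$. Condition (5) holds because $M\le4L$.

There are $O(\log^2T)$ copies. Assume the event of Lemma 10 for all of them.

**Regret.** In each copy every policy is near. There are at most $M$ misses, either because of the block length or because $M\ge2L$. Also $G_1=0$. By Lemma 10(d), the copy never halts. By parts (b) and (c), its regret against every policy is at most $138R$. The total is $O(R\log^2T)$.

**Queries.** By (8) and Lemma 9(b), the audits of each copy cost $O(\lambda\nu(1+E_{\mathbf x}(\rho))\log T)$. It remains to sum the terms $\lambda M\Delta/R^2$ from Lemma 10(a).

Fix $j$ with $X_j\ne\emptyset$ and put $r=2^{j-1}\rho$. Then $\rho\le r\le L$, $r\le r_{j-1}/2$ and $\Delta=6\nu r$.

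Since $h_1$ never dissents, level $j$ cannot mark a round until some pressure has doubled. So some policy disagrees with $h_1$ at least $r_{j-1}$ times, and $E_{\mathbf x}(r)\ge1$. Lemma 9(b) now gives

$$|X_j|+\Delta=O(\nu^2rE_{\mathbf x}(r)).$$

The nominal lengths of the blocks opened at level $j$ sum to at most $2\min\{4L,|X_j|+\Delta\}$. So this level contributes

$$O\Big(\frac{\lambda\,\nu r\cdot\nu^2\min\{L,rE_{\mathbf x}(r)\}}{\nu^2\rho^2}\Big)=O(\lambda\nu\Psi).$$

Summing over the levels and copies completes the proof. ∎

### C.3 Proof of Theorem 4(b)

Let $Q=\mathrm{OPT}^\downarrow(\mathbf x,L,\rho/16)$. A thick system retains its defining property when sets are removed or shortened.

First take a largest $\rho$-thick system, shorten its sets to size $\lceil\rho\rceil$, and delete all other rounds. Lemma 11(a) gives $E_{\mathbf x}(\rho)\le1.25Q$.

Now take $r\in[\rho,L]$ with $E_{\mathbf x}(r)\ge1$. We may assume that $r$ is an integer, since rounding it up preserves $E_{\mathbf x}(r)$ and $r\le L$. Put $m=\min\{E_{\mathbf x}(r),\lfloor L/r\rfloor\}$, so that

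$$L\ge mr\ge\tfrac12\min\{L,rE_{\mathbf x}(r)\}.$$

Keep $m$ sets of exactly $r$ rounds and delete the rest. Lemma 11(b) with $R=\rho/16$ gives

$$Q\ge\frac{8mr^2}{9\rho^2}\ge\frac49\cdot\frac{r\min\{L,rE_{\mathbf x}(r)\}}{\rho^2}.$$

Therefore $\Psi_{\mathbf x}(L,\rho)\le1.25Q+2.25Q\le4Q$. ∎

### C.4 Proof of Proposition 6

A *search block* shows $n$ contexts $r$ times each. One of them, chosen uniformly and independently of the learner's state, has label $1$. The others have label $0$.

A learner with $Q$ queries makes fewer than $r/2$ mistakes in a search block with probability at most $(Q+1)/n$. To see this, fix its coins and run it on all-zero labels. It queries at most $Q$ contexts. For every other choice of the special context, it makes the same predictions. These can be within $r/2$ of at most one of the labelings.

(a) Take $n$ groups of $n$ policies. First show one context for each group. On it, the members of that group predict the distinct labels $1,\dots,n$, and all other policies predict $0$. Then show a search block for one group. Each member predicts $1$ on its own context, and all other predictions are $0$.

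A learner that knows $\mathbf x$ predicts $0$ in the first part and queries that group's context. This determines all later labels, so $\mathrm{OPT}(\mathbf x,0,1)\le1$.

Now choose the true policy uniformly and show its group's block. An online learner queries that group's first context with probability at most $Q/n$. If it does not, the true member is still uniform given its view. So it makes fewer than $r/2$ mistakes with probability at most $(2Q+1)/n$. Requiring probability $0.9$ forces $Q\ge n/3$.

(b) The policies are the leaves of an $n$-ary tree of depth $m$, and the contexts are its non-root nodes. A leaf predicts $1$ on its own root-to-leaf path and $0$ elsewhere. For a true leaf with path $v_0,\dots,v_m$, block $j$ shows each child of $v_{j-1}$ exactly $r$ times.

On any subsequence, a learner that knows $v_1,\dots,v_{m-1}$ proceeds as follows. It predicts $1$ on these nodes and queries each at its first appearance, until it sees a $0$. Everywhere else, and from then on, it predicts $0$. Whichever policy supplies the labels, it makes at most one mistake on these nodes. At most one other displayed node has label $1$. So $\mathrm{OPT}^\downarrow(\mathbf x,0,r+1)\le m$.

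For a uniformly random true leaf, each of the $m$ blocks is a search block. To make fewer than $mr/4$ mistakes, a learner must make fewer than $r/2$ in more than half of the blocks. By Markov's inequality, this has probability at most $2(Q+1)/n$. Again $Q\ge n/3$. ∎

## Appendix D. Proofs for Section 5.3

### D.1 Proof of Theorem 7

For $j=0,1,\dots$, put $L_j=2^jR$ and $R_j=\max\{R,\lceil500\sqrt{\lambda L_j}\rceil\}$. These pairs satisfy (1). Run AMS$(L_j,R_j)$ until it halts, and then start the next run from scratch.

Assume the events of Theorems 1–3, as applicable, for the first $\lceil\log_2T\rceil+1$ runs. A run with $L_j\ge L^*$ does not halt. So every run that starts has $L_j\le\max\{R,2L^*\}$.

The regret is at most

$$138\sum_jR_j=O\big(R\log(2+L^*/R)+\sqrt{\lambda L^*}\big).$$

Also $\sum_jL_j^2/R_j^2=O(1+(L^*/R)^2)$. Each run sees a subsequence of $\mathbf x$ and has $R_j\ge R$. Summing the bounds of Theorem 3, or of Theorem 2 for i.i.d. contexts, gives the query bound. ∎

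### D.2 Proof of Corollary 8

We use empirical covers as in [23], under the usual measurability conditions. Predict arbitrarily in round $1$. For each block $(t,2t]$ with $t=1,2,4,\dots$, keep one policy for each labeling that the class induces on $x_1,\dots,x_t$. By Sauer's lemma there are at most $(T+1)^d$ of them, and their star number is at most $\mathfrak s$. Run the learner of Theorem 7 on this set, or follow its only member if it has just one.

Extend the context sequence beyond $T$ if necessary. Condition on the multiset of the first $2t$ contexts, whose order is then uniformly random. The class induces at most $(2T+1)^{2d}$ pairs of labelings on it. If a pair differs in $n$ positions, all of them fall in the second half with probability at most $2^{-n}$.

Take a union bound over pairs and blocks. With probability at least $1-\delta/2$, every policy differs from its representative in $O(d\log T+\log(1/\delta))=O(R)$ rounds of each block. In particular, the best retained policy makes at most $L^*+O(R)$ mistakes in each block.

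Apply Theorem 7 with confidence parameter of order $\delta/\log^2T$, so that $\lambda=O(d\log T+\log(1/\delta))$. Summing over the $O(\log T)$ blocks gives the result. ∎
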